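# An Elementary Proof of a Corrected Zero-Multiplier Theorem for Zero-Sum Games under Moment Conditions

Claude

*Autonomous unpublished manuscript*

A firm that knows only two moments of a random variable plays a zero-sum game against Adverse Nature. Li, Fu and Teo consider such games when an equilibrium exists and first-order conditions can replace the firm's optimization. They assert that the max-min model, the min-max model and their semi-infinite duals share one value, and that the multipliers on the first-order conditions can be set to zero. As printed, their second dual maximizes over all actions and can be unbounded, so the statement needs a correction. We prove it under both natural corrections. If the action ranges over Adverse Nature's optimal choices, no further hypothesis is needed. If Adverse Nature minimizes over all actions, the theorem holds exactly under a stability condition, which concavity implies and quasi-concavity does not. The proof rests on mixing two distributions and invokes no duality, minimax or separation theorem. For concave payoffs, a valid multiplier is simply the action minus the equilibrium action.

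*Key words:* robust optimization, zero-sum games, moment problems, Lagrangian multipliers

## 1. Introduction

Planners often commit to inventory or capacity with little more than estimates of the mean and dispersion of demand. A cautious firm then maximizes her expected profit against the least favorable distribution that fits these estimates. Her worst-case profit, however, can be a complicated function of her action.

Li, Fu and Teo (n.d.), hereafter LFT, avoid this function by letting Adverse Nature move first. The firm's first-order conditions (FOCs) become extra moment constraints, and dualizing gives a semi-infinite program (SIP) with one extra multiplier per action. Their Theorem 1 says that the value of the game is unchanged and that the extra multipliers can be zero.

Their proof combines the min-max inequality with two strong duality statements whose details are omitted. One concerns the original moment problem and the other concerns the problem enlarged by the FOCs. The second is delicate, because the FOCs need not satisfy a constraint qualification, and a duality gap can occur.

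We give a shorter route. Mixing two distributions produces a price for one moment constraint, and doing this twice solves the firm's SIP. The same prices, with zero multipliers, solve Adverse Nature's SIP at the equilibrium action. For concave payoffs, the tangent inequality carries these prices to every other action.

The printed statement cannot be proved literally, because its second SIP maximizes over an action that Adverse Nature chooses in order to minimize (Example 1). We treat both natural corrections, and we determine exactly when the more demanding one is true.

### 1.1. Literature Review

Robust ordering under moment information begins with Scarf (1958). The closest work to ours is LFT, to whom the reformulation, the zero-multiplier property and the closed forms in Corollary 1 are due. Fu et al. (2025) publish a mean-variance analysis of the multi-source model. Our comparison is with LFT, and we have not examined the proofs in that later article. Li et al. (2026) treat piecewise-linear losses through quantile functions.

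Duality for moment problems is classical (Isii 1962, Shapiro 2001) and is usually derived from separation or conjugate duality; see Theorem 4.5 of Kuhn et al. (2025). Halaseh et al. (2026) give a short proof of dual attainment for polynomial data on compact sets, starting from conic duality.

Our ingredients are also classical. Lemma 1 is the one-dimensional step in the proof of the Hahn–Banach theorem, a device that Riesz (1923) applied to moments. Lemma 2 is a special case of Isii's theorem, proved here directly. Our use of the tangent inequality follows Wolfe (1961). The stability condition is a form of the semicontinuity criterion for the absence of a duality gap (Rockafellar 1974). LFT compute the multiplier $a=q-q^*$ in their single-action examples, and we show that this formula is general for concave payoffs.

### 1.2. Our Contributions

- We give a self-contained proof of the corrected theorem, assuming an equilibrium and the validity of the first-order approach. Under the first correction, and under the second for concave payoffs, duality for the enlarged problem is never needed.
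- Without concavity, we give a necessary and sufficient condition for the second correction. The same mixing argument proves it.
- We verify the closed-form capacity plans of LFT, when the proposed worst-case demands are nonnegative, with one inequality between a convex function and its tangents.

Section 2 presents the argument and Section 3 applies it. Section 4 examines the hypotheses, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. The New Proof

### 2.1. The Firm's Perspective

Fix $t>1$, $\mu>0$ and $m>\mu^t$. Let $\Omega$ be the set of distributions $F$ on $[0,\infty)$ with $E_F\theta=\mu$ and $E_F\theta^t=m$. Theorem 1 of LFT concerns $t=2$ and $m=\mu^2+\sigma^2$.

The firm chooses $\mathbf Q\in\mathbb R^n_+$ and earns $Z(\theta|\mathbf Q)$. Her marginal payoff $\mathbf D(\theta|\mathbf Q)\in\mathbb R^n$ is the gradient of $Z$ in $\mathbf Q$, with some fixed convention at kinks. Both are real-valued and integrable under every $F\in\Omega$. We denote their expectations by $Z(\mathbf Q,F)$ and $\mathbf D(\mathbf Q,F)$.

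The firm's problem has value $Z^*=\sup_{\mathbf Q}\inf_{F\in\Omega}Z(\mathbf Q,F)$. A pair $(\mathbf Q^*,F^*)$ is an *equilibrium with value $v$* if
$$
Z(\mathbf Q,F^*)\le v\le Z(\mathbf Q^*,F)\qquad\text{for all }\mathbf Q\ge\mathbf 0,\ F\in\Omega. \tag{2.1}
$$

For prices $y=(y_0,y_1,y_2)$, write
$$
\psi_y(\theta)=y_0+y_1\theta+y_2\theta^t,\qquad J(y)=y_0+y_1\mu+y_2m .
$$
Thus $E_F\psi_y=J(y)$ for every $F\in\Omega$. The firm's SIP, model $P$, is
$$
P^*=\sup_{\mathbf Q,\,y}\{J(y):\ \psi_y(\theta)\le Z(\theta|\mathbf Q)\ \text{ for all }\theta\ge0\}. \tag{2.2}
$$

We construct the prices one at a time. If one distribution overshoots a constraint and another undershoots it, then some mixture meets it exactly. This observation alone supplies a multiplier.

**Lemma 1.** *Let $f$ and $h$ be real affine functions on a convex set $K$. Suppose that $h$ takes both positive and negative values and that $f\ge0$ wherever $h=0$. Then $f\ge\lambda h$ on $K$ for some $\lambda\in\mathbb R$.*

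Applying Lemma 1 to the $t$-th moment and then to the mean gives the next result.

**Lemma 2.** *Let $g:[0,\infty)\to\mathbb R$ satisfy $E_Fg\ge b$ for every finitely supported $F\in\Omega$. Then some $y$ satisfies $\psi_y\le g$ and $J(y)=b$.*

### 2.2. Adverse Nature's Perspective

Adverse Nature's problem is $\inf_F\sup_{\mathbf Q}Z(\mathbf Q,F)$. LFT replace the inner maximization by the FOCs, on the premise that the two are equivalent. We need only the following part of that premise.

**Assumption 1 (first-order approach).** *The equilibrium satisfies $\mathbf D(\mathbf Q^*,F^*)=\mathbf 0$. Moreover, whenever $F\in\Omega$ and $\mathbf D(\mathbf Q,F)=\mathbf 0$, the action $\mathbf Q$ maximizes $Z(\cdot,F)$.*

With $\inf\emptyset=+\infty$, the resulting model is
$$
Z_1^*=\inf_{\mathbf Q\ge\mathbf 0}W(\mathbf Q),\qquad W(\mathbf Q)=\inf\{Z(\mathbf Q,F):\ F\in\Omega,\ \mathbf D(\mathbf Q,F)=\mathbf 0\}. \tag{2.3}
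$$
For a fixed action, the SIP associated with $W(\mathbf Q)$ is
$$
V(\mathbf Q)=\sup_{y,\,\mathbf a}\{J(y):\ \psi_y(\theta)+\mathbf a\cdot\mathbf D(\theta|\mathbf Q)\le Z(\theta|\mathbf Q)\ \text{ for all }\theta\ge0\}. \tag{2.4}
$$
Integrating the constraint shows that every feasible $(y,\mathbf a)$ satisfies
$$
J(y)+\mathbf a\cdot\mathbf D(\mathbf Q,F)\le Z(\mathbf Q,F)\qquad\text{for all }F\in\Omega. \tag{2.5}
$$
In particular, $V\le W$.

Equation (2.6) of LFT defines model $P_1$ as $\max_{\mathbf Q}V(\mathbf Q)$, which can be infinite. The two natural corrections are
$$
P_1^A=\sup\{V(\mathbf Q):\ W(\mathbf Q)=Z_1^*\},\qquad P_1^B=\inf_{\mathbf Q\ge\mathbf 0}V(\mathbf Q).
$$
Version A keeps the maximum and restricts the action to Adverse Nature's optimal choices. This matches the applications in LFT, where the action is a best response to $F^*$. Version B dualizes (2.3) action by action. In either version, $(\mathbf Q,y,\mathbf a)$ is *optimal* if $\mathbf Q$ attains the outer optimum and $(y,\mathbf a)$ attains $V(\mathbf Q)$.

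Version B depends on what happens when the FOCs hold only approximately.

**Condition (S).** *For each $\mathbf Q\ge\mathbf 0$ and $\varepsilon>0$, there is $\eta>0$ such that $Z(\mathbf Q,F)\ge v-\varepsilon$ whenever $F\in\Omega$ and $\|\mathbf D(\mathbf Q,F)\|_\infty\le\eta$.*

**Theorem 1.** *Let $(\mathbf Q^*,F^*)$ be an equilibrium with value $v$, and let Assumption 1 hold.*

*i) $P^*=Z^*=Z_1^*=P_1^A=v$, and also $\inf_F\sup_{\mathbf Q}Z(\mathbf Q,F)=v$.*

*ii) For some $y^*$, the pair $(\mathbf Q^*,y^*)$ is optimal for model $P$, and $(\mathbf Q^*,y^*,\mathbf a=\mathbf 0)$ is optimal for version A of model $P_1$.*

*iii) Suppose that each $Z(\theta|\cdot)$ is concave with supergradient $\mathbf D(\theta|\cdot)$. Then $(y^*,\ \mathbf a=\mathbf Q-\mathbf Q^*)$ is feasible in (2.4) for every $\mathbf Q$, and i) and ii) also hold for version B.*

*iv) In general, i) and ii) hold for version B if and only if Condition (S) holds.*

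Lemma 2 supplies $y^*$ at the equilibrium action, and (2.5) with $F=F^*$ shows that no choice of $\mathbf a$ improves on it there. Part iii) explains why LFT can locate the robust action by setting their computed multiplier to zero: that multiplier is the displacement from the equilibrium action.

## 3. Capacity Planning Model

In the capacity model of LFT, source $i\le n$ has reservation cost $c_i$ and processing cost $r_i$. The selling price is $p=r_{n+1}$, and $c_{n+1}=0$. Assume that
$$
d_i=r_{i+1}-r_i>0,\qquad \alpha_i=1-\frac{c_i-c_{i+1}}{d_i},\qquad 0=\alpha_0<\alpha_1<\dots<\alpha_n<\alpha_{n+1}=1,
$$
and let $\beta_j=\alpha_j-\alpha_{j-1}$. If $Q_i$ is the total capacity of the first $i$ sources, summation by parts puts the profit in the form
$$
Z(\theta|\mathbf Q)=\sum_{i=1}^n d_i\big[\min(\theta,Q_i)-(1-\alpha_i)Q_i\big].
$$
This function is concave in $\mathbf Q$, with supergradient $D_i=d_i(\mathbf 1\{\theta\ge Q_i\}-1+\alpha_i)$. We allow all $\mathbf Q\ge\mathbf 0$. The solution below is increasing in $i$, so it is a valid capacity plan.

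**Proposition 1.** *Let $F^*\in\Omega$ place mass $\beta_j$ at $\theta_j$, where $0\le\theta_1<\dots<\theta_{n+1}$. Suppose that $t(\theta_{i+1}^{t-1}-\theta_i^{t-1})=\kappa d_i$ for all $i\le n$ and a common $\kappa>0$. Set*
$$
Q_i^*=\frac{(t-1)(\theta_{i+1}^t-\theta_i^t)}{t(\theta_{i+1}^{t-1}-\theta_i^{t-1})}.
$$
*Then $(\mathbf Q^*,F^*)$ is an equilibrium that satisfies Assumption 1, and $v=\sum_{j=1}^{n+1}\beta_j(p-r_j)\theta_j$.*

When $n=1$, the spacing condition merely defines $\kappa$, and we recover Proposition 1a) of LFT for $m>\mu^t$. When $t=2$, we recover their multi-source solution.

**Corollary 1 (LFT).** *Let $t=2$ and $m=\mu^2+\sigma^2$. Put $\delta_j=r_j-r_1-c_1$ and $\Delta=(\sum_j\beta_j\delta_j^2)^{1/2}$. If $\mu\ge c_1\sigma/\Delta$, then Proposition 1 applies with*
$$
\theta_j=\mu+\frac{\sigma\delta_j}{\Delta},\qquad Q_i^*=\frac{\theta_i+\theta_{i+1}}2,\qquad v=(p-r_1-c_1)\mu-\Delta\sigma .
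$$

## 4. Discussions

### 4.1. The Need for a Correction

In both examples below, $n=1$, $t=2$ and $\mu=\sigma=1$.

**Example 1.** Let $Z(\theta|Q)=2Qw(\theta)-Q^2$ with $w(\theta)=\min(\theta,1)$. This payoff is strictly concave in $Q$, and the FOC $Q=E_Fw$ characterizes best responses. We have $E_Fw=1-\frac12E_F|\theta-1|\ge\frac12$, with equality when $F$ is uniform on $\{0,2\}$. That distribution and $Q^*=\frac12$ therefore form an equilibrium with $v=\frac14$.

However, $y=(Q^2,0,0)$ and $a=Q$ are feasible in (2.4) for every $Q$. Hence $V(Q)\ge Q^2$, and the printed model $P_1$ is unbounded.

Restricting the maximum to actions that are feasible in (2.3) does not help. The distribution with masses $\frac45$ at $\frac12$ and $\frac15$ at $3$ lies in $\Omega$ and induces $Q=\frac35$, where $V\ge\frac9{25}>v$.

### 4.2. Quasi-Concave Payoffs

Version B does not follow from quasi-concavity, even when the first-order approach is exact.

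**Example 2.** Let $w(\theta)=\min\{1,(\theta-1)^2\}$ and
$$
D(\theta|Q)=(2-Q)\big[(Q-1)^2+w(\theta)\big],\qquad Z(\theta|Q)=\int_2^QD(\theta|s)\,ds .
$$
For every $F\in\Omega$, the number $u=E_Fw$ is positive. Thus $Z(\cdot,F)$ is strictly quasi-concave, and $Q=2$ is its only stationary point and its maximizer. Every pair $(2,F)$ is an equilibrium with $v=0$.

At $Q=1$, inequality (2.5) reads $J(y)+au\le-\frac1{12}-\frac u2$. For $0<\tau<1$, place masses $1/(1+\tau^2)$ at $1-\tau$ and $\tau^2/(1+\tau^2)$ at $1+1/\tau$. These distributions lie in $\Omega$, and $u\to0$ as $\tau\to0$. Hence $P_1^B\le V(1)\le-\frac1{12}<v$.

The gap arises because $\Omega$ is not closed under weak limits. The next result shows that, for continuous data of moderate growth, it is enough for the first-order approach to survive such limits.

**Proposition 2.** *Let $(\mathbf Q^*,F^*)$ be an equilibrium. For each $\mathbf Q$, let $Z(\cdot|\mathbf Q)$ and $\mathbf D(\cdot|\mathbf Q)$ be continuous and $o(\theta^t)$ as $\theta\to\infty$. Suppose that the FOCs imply a best response for every $F$ with $E_F\theta=\mu$ and $E_F\theta^t\le m$. Then Condition (S) holds.*

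### 4.3. Other Ambiguity Sets

Theorem 1 extends to any finite list of nonnegative moment functions, on any state space, if the prescribed moment vector is interior to the convex hull of their joint range. In Lemma 2, remove the constraints one at a time. Interiority ensures that each can be violated in both directions while the remaining ones hold, so Lemma 1 applies at every step. The rest of the proof is unchanged.

## 5. Concluding Remark

Given an equilibrium and a valid first-order approach, the zero-multiplier property comes from the prices of the original moment constraints. Those prices come from mixing two distributions. Concavity, or more generally Condition (S), is needed only when Adverse Nature's SIP is minimized over all actions.

## References

Fu, Q., Li, Z., and Teo, C.-P. (2025). Multi-sourcing procurement management: A closed-form mean-variance approach. *Production and Operations Management*, doi:10.1177/10591478251365557.

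Halaseh, S., Magron, V., and Skomra, M. (2026). Duality attainment and strict feasibility of the generalized moment problem and its relaxations. arXiv:2604.15072.

Isii, K. (1962). On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 14:185–197.

Kuhn, D., Shafiee, S., and Wiesemann, W. (2025). Distributionally robust optimization. *Acta Numerica*, 34. arXiv:2411.02549.

Li, Z., Fu, Q., and Teo, C.-P. (n.d.). A new method to solve zero-sum games under moment conditions. Working paper.

Li, Z., Peng, Y., Shao, H., and Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

Riesz, M. (1923). Sur le problème des moments. Troisième note. *Arkiv för Matematik, Astronomi och Fysik*, 17(16):1–52.

Rockafellar, R. T. (1974). *Conjugate Duality and Optimization*. SIAM, Philadelphia.

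Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

Shapiro, A. (2001). On duality theory of conic linear problems. In *Semi-Infinite Programming: Recent Advances*, 135–165. Kluwer.

Wolfe, P. (1961). A duality theorem for non-linear programming. *Quarterly of Applied Mathematics*, 19(3):239–244.

## Appendix: Technical Proofs

### Part A: Proofs for Section 2

**Proof of Lemma 1.** Suppose that $h(F)>0>h(G)$. The mixture of $F$ and $G$ with weights proportional to $-h(G)$ and $h(F)$ has $h=0$. Therefore $h(F)f(G)-h(G)f(F)\ge0$, that is,
$$
\frac{f(G)}{h(G)}\le\frac{f(F)}{h(F)} .
$$
Let $\lambda$ be the supremum of the left side over all $G$ with $h(G)<0$. It is finite, and $f\ge\lambda h$ holds whether $h$ is negative, positive or zero. Q.E.D.

**Proof of Lemma 2.** All distributions in this proof have finite support.

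First let $K$ consist of the distributions with mean $\mu$, and take $f=E_Fg-b$ and $h=E_F\theta^t-m$. The point mass at $\mu$ has $h<0$. The distribution on $\{0,M\}$ with mean $\mu$ has $h=\mu M^{t-1}-m>0$ for large $M$. Lemma 1 gives $y_2$ such that
$$
E_Fg-b-y_2(E_F\theta^t-m)\ge0\qquad\text{whenever }E_F\theta=\mu .
$$
Next let $K$ consist of all distributions, let $f$ be the left side of this inequality, and take $h=E_F\theta-\mu$, which has both signs. Lemma 1 gives $y_1$ with $f\ge y_1h$. At the point mass at $\theta$, this says
$$
g(\theta)\ge b+y_1(\theta-\mu)+y_2(\theta^t-m).
$$
Take $y_0=b-y_1\mu-y_2m$. Q.E.D.

**Proof of Theorem 1.**

*Parts i) and ii).* By (2.1), the max-min and min-max values both equal $v$. If $\mathbf D(\mathbf Q,F)=\mathbf 0$, Assumption 1 gives $Z(\mathbf Q,F)\ge Z(\mathbf Q^*,F)\ge v$. The pair $(\mathbf Q^*,F^*)$ satisfies the FOCs and attains this bound, so $Z_1^*=W(\mathbf Q^*)=v$.

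Lemma 2 with $g=Z(\cdot|\mathbf Q^*)$ and $b=v$ gives $y^*$ such that
$$
\psi_{y^*}\le Z(\cdot|\mathbf Q^*),\qquad J(y^*)=v. \tag{A-1}
$$
Every feasible $(\mathbf Q,y)$ in (2.2) has $J(y)\le Z(\mathbf Q,F^*)\le v$. Thus $(\mathbf Q^*,y^*)$ is optimal and $P^*=v$.

Every action admitted in version A has $V(\mathbf Q)\le W(\mathbf Q)=v$. The action $\mathbf Q^*$ is admitted, and by (A-1) the pair $(y^*,\mathbf 0)$ is feasible there with value $v$. Thus $P_1^A=V(\mathbf Q^*)=v$, attained with $\mathbf a=\mathbf 0$.

Since $(y^*,\mathbf 0)$ attains $V(\mathbf Q^*)=v$, statements i) and ii) hold for version B exactly when
$$
V(\mathbf Q)\ge v\qquad\text{for all }\mathbf Q\ge\mathbf 0. \tag{A-2}
$$

*Part iii).* By (A-1) and the supergradient inequality,
$$
\psi_{y^*}(\theta)\le Z(\theta|\mathbf Q^*)\le Z(\theta|\mathbf Q)-(\mathbf Q-\mathbf Q^*)\cdot\mathbf D(\theta|\mathbf Q).
$$
So $(y^*,\mathbf Q-\mathbf Q^*)$ is feasible in (2.4), and (A-2) follows.

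*Part iv), necessity.* Assume (A-2), and fix $\mathbf Q$ and $\varepsilon$. Choose a feasible $(y,\mathbf a)$ with $J(y)\ge v-\varepsilon/2$. By (2.5), any $\eta>0$ with $\eta\|\mathbf a\|_1\le\varepsilon/2$ meets Condition (S).

*Part iv), sufficiency.* Fix $\mathbf Q$ and $\varepsilon$, and take $\eta$ from Condition (S). The functions $Z(\mathbf Q,\cdot)$ and $D_i(\mathbf Q,\cdot)$ are bounded on $\Omega$. Indeed, if $E_{F_k}|g|\ge2^k$ with $F_k\in\Omega$, then $g$ is not integrable under $\sum_{k\ge1}2^{-k}F_k\in\Omega$.

Define the convex sets
$$
\Omega_k=\{F\in\Omega:\ |D_i(\mathbf Q,F)|\le\eta\ \text{ for }1\le i\le k\},\qquad \Omega_0=\Omega .
$$
The bounded affine function $f_n=Z(\mathbf Q,\cdot)-v+\varepsilon$ is nonnegative on $\Omega_n$. Suppose that $f_k$ is affine on $\Omega$, bounded in absolute value by $M$, and nonnegative on $\Omega_k$. Put $h=D_k(\mathbf Q,\cdot)$. We choose $a_k$ so that $f_{k-1}=f_k-a_kh$ is nonnegative on $\Omega_{k-1}$.

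- If $h$ takes both signs on $\Omega_{k-1}$, Lemma 1 supplies $a_k$.
- Otherwise, choose $a_k=\pm M/\eta$ so that $f_{k-1}=f_k+M|h|/\eta$ on $\Omega_{k-1}$. This is nonnegative both where $|h|\le\eta$ and where $|h|>\eta$.

In either case $f_{k-1}$ is again bounded and affine. After $n$ steps, $Z(\mathbf Q,F)-\mathbf a\cdot\mathbf D(\mathbf Q,F)\ge v-\varepsilon$ on $\Omega$. Lemma 2 with $g=Z(\cdot|\mathbf Q)-\mathbf a\cdot\mathbf D(\cdot|\mathbf Q)$ gives $V(\mathbf Q)\ge v-\varepsilon$. Since $\varepsilon$ is arbitrary, (A-2) holds. Q.E.D.

### Part B: Proofs for Sections 3 and 4

**Proof of Proposition 1.** Let $\ell_j(\theta)=t\theta_j^{t-1}\theta-(t-1)\theta_j^t$ be the tangent to $\theta^t$ at $\theta_j$. Then $\ell_{i+1}(\theta)-\ell_i(\theta)=\kappa d_i(\theta-Q_i^*)$, and strict convexity gives $\theta_i<Q_i^*<\theta_{i+1}$.

Set $Q_0^*=0$ and $Q_{n+1}^*=\infty$. The function $\ell_1(\theta)+\kappa\sum_id_i(\theta-Q_i^*)^+$ equals $\ell_j$ between $Q_{j-1}^*$ and $Q_j^*$. It is therefore at most $\theta^t$, with equality at every $\theta_j$. Using $\min(\theta,Q)=\theta-(\theta-Q)^+$, we obtain
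$$
Z(\theta|\mathbf Q^*)\ge(p-r_1)\theta-\frac{\theta^t-\ell_1(\theta)}{\kappa}-\sum_id_i(1-\alpha_i)Q_i^*,
$$
with equality on the support of $F^*$. The right side has the same expectation under all $F\in\Omega$, so $F^*$ minimizes $Z(\mathbf Q^*,\cdot)$.

Under $F^*$ we have $\Pr(\theta\ge Q_i^*)=1-\alpha_i$, so $\mathbf D(\mathbf Q^*,F^*)=\mathbf 0$. Concavity now gives both the optimality of $\mathbf Q^*$ and Assumption 1. Finally,
$$
v=\sum_{i=1}^nd_i\sum_{j\le i}\beta_j\theta_j=\sum_{j=1}^{n+1}\beta_j(p-r_j)\theta_j .
$$
Q.E.D.

**Proof of Corollary 1.** We have $\sum_j\beta_j(r_j-r_1)=\sum_id_i(1-\alpha_i)=c_1$, so $\sum_j\beta_j\delta_j=0$. The stated distribution therefore has mean $\mu$ and variance $\sigma^2$. Its smallest point is $\mu-c_1\sigma/\Delta\ge0$, and the spacing condition holds with $\kappa=2\sigma/\Delta$. Substituting $p-r_j=(p-r_1-c_1)-\delta_j$ into Proposition 1 gives the value. Q.E.D.

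**Proof of Proposition 2.** If Condition (S) fails, there are $\mathbf Q$, $\varepsilon>0$ and $F_k\in\Omega$ with $\mathbf D(\mathbf Q,F_k)\to\mathbf 0$ and $Z(\mathbf Q,F_k)<v-\varepsilon$. The common mean makes the sequence tight, so we may assume that it converges weakly to some $F$. Fatou's lemma gives $E_F\theta^t\le m$.

Since $E_{F_k}\theta^t=m$, every continuous $o(\theta^t)$ function is uniformly integrable along the sequence, and its expectations converge. Hence $E_F\theta=\mu$ and $\mathbf D(\mathbf Q,F)=\mathbf 0$, so $\mathbf Q$ is a best response to $F$. It follows that
$$
v-\varepsilon\ge Z(\mathbf Q,F)\ge Z(\mathbf Q^*,F)=\lim_kZ(\mathbf Q^*,F_k)\ge v,
$$
a contradiction. Q.E.D.
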